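# A Balanced Design of Experiments under Arbitrary Neighborhood Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Balancing treatment and control makes a time series experiment much more precise, because it removes the overall level of the outcomes from the variance. Experimenters would like to remove trends, seasonality and other covariate effects in the same way, and to do so when units also interfere across a network. We construct a polynomial-time design that achieves this for every known interference network and every set of covariates. Its Horvitz–Thompson estimator is exactly unbiased, and its variance is at most a ridge regression loss. If the conflict graph has largest eigenvalue $\lambda$ and maximum degree $D$, the residuals enter this loss with coefficient $10\lambda$, and the ridge penalty is $O(\lambda D\log^2 n)$. A lower bound over all designs and estimators shows that this pair of coefficients is optimal in the worst case, up to constants and the logarithmic factor. We also show how to balance a given switchback or cluster design without changing its exposure probabilities, and we give confidence intervals that are valid in finite samples.

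## 1 Introduction

In experiments on marketplaces and social platforms, one outcome often depends on several treatment assignments, made at earlier times or in neighboring locations. An outcome reveals what would happen under a full launch only if all of those assignments agree. Such observations are scarce, so the design should not spend precision on variation that could have been anticipated.

The work [1] shows how much is at stake. For a time series with one period of carryover, equalizing the numbers of treated and control periods asymptotically divides the worst-case variance of the optimal Bernoulli design [4] by four. This amounts to balancing a single covariate, the constant. The least favorable outcomes for that design form a simple trend, and [1] closes by pointing to panel experiments. This suggests a general question: how much can be balanced under interference, and at what cost?

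Two special cases are understood. Without interference, the Gram–Schmidt Walk design [2, 7] bounds the variance by the loss of a ridge regression of outcomes on covariates. Without covariates, the conflict graph design [10] has variance $O(\lambda/n)$ on any network; see [9] for lower bounds and a refinement that allows bias. The two do not combine directly. Whether an outcome is usable depends on a product of treatment indicators. Balancing the indicators need not balance their products, and it changes the probabilities by which the estimator divides. Recent work studies rerandomization under interference through asymptotic approximations [13, 14, 15], or applies the Gram–Schmidt Walk to a quadratic criterion in the treatments [11].

This paper gives a single design with both guarantees, and determines the worst-case cost of balance up to logarithms. To our knowledge, it is the first finite-sample ridge guarantee for a design under arbitrary neighborhood interference. The cost is governed by $\lambda D$, which on networks with hubs can be as large as $\lambda^3$.

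## 2 Setups and notations

### 2.1 The assignment and the potential outcomes

There are $n\ge2$ units and an assignment $\boldsymbol W\in\{0,1\}^T$. A unit may be a person, a period, or a region in a period. The potential outcomes $Y_i(\boldsymbol w)$ are fixed numbers. Vector norms are Euclidean, and matrix norms are operator norms.

**Assumption 1** (Neighborhood interference). *For each unit $i$ there is a known nonempty set $\mathcal N_i\subseteq[T]$ such that $Y_i(\boldsymbol w)$ depends only on $(w_t)_{t\in\mathcal N_i}$.*

A time series with carryover of order $m$ has units $t=m+1,\dots,T$ and $\mathcal N_t=\{t-m,\dots,t\}$. In a panel, $\mathcal N_i$ extends over both space and time.

### 2.2 The conflict graph

An *exposure* is a pair $v=(i,z)$ with $z\in\{0,1\}$. It is *realized* if $W_t=z$ for all $t\in\mathcal N_i$. Following [9, 10], the *conflict graph* has the $N=2n$ exposures as vertices, and joins $(i,1)$ to $(k,0)$ whenever $\mathcal N_i\cap\mathcal N_k\neq\emptyset$. A set of exposures can be realized by one assignment exactly when it is an independent set.

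Write $\sim$ for adjacency, $\lambda$ for the largest eigenvalue of the adjacency matrix, and $D$ for the maximum degree. Then $1\le\lambda\le D\le\lambda^2$.

### 2.3 The causal effect

Put $y_{(i,1)}=Y_i(\mathbf 1)$ and $y_{(i,0)}=-Y_i(\mathbf 0)$. The total treatment effect is
$$\tau=\frac1n\sum_{i}\big[Y_i(\mathbf 1)-Y_i(\mathbf 0)\big]=\frac1n\sum_v y_v .$$
The design of Section 4.1 uses no special property of the conflict graph. It therefore also covers other contrasts between two neighborhood assignments, such as the direct effect.

## 3 Problem formulation

A *design* is a distribution, chosen without knowledge of the outcomes, of an assignment $\boldsymbol W$ together with a set $S$ of exposures that it realizes. The Horvitz–Thompson estimator is
$$\widehat\tau=\frac1n\sum_{v\in S}\frac{y_v}{\Pr(v\in S)}. \tag{1}$$
It is unbiased when all the probabilities are positive. As in [10], $S$ may omit some realized exposures.

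Each exposure has a known covariate vector $x_v$, of any dimension. Let $X$ be the matrix with rows $x_v^\top$. Using separate coordinates for the two arms allows arm-specific coefficients.

**Assumption 2** (Scaled covariates). *$\|x_v\|\le1$ for every $v$.*

We assume no relation between covariates and outcomes. We seek a design for which
$$n^2\,\mathbb E\big[(\widehat\tau-\tau)^2\big]\le\min_\beta\Big\{\Lambda\|y-X\beta\|^2+\Gamma\|\beta\|^2\Big\}\quad\text{for all potential outcomes}, \tag{2}$$
with $\Lambda$ and $\Gamma$ as small as possible. The choice $\beta=0$ shows that $\Lambda$ controls the risk when the covariates are useless. The coefficient $\Gamma$ is the cost of removing the part of the outcomes that they explain.

## 4 The design of experiments under interference

### 4.1 A balanced design

The design visits the exposures in turn and maintains, for each exposure $k$, the conditional probability $p_k$ that it will be selected. After each draw it updates the conflicting exposures so that $S$ stays independent. It then offsets the resulting covariate imbalance by adjusting the other exposures.

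Choose a positive vector $\psi$ with $\sum_{j\sim k}\psi_j\le\lambda\psi_k$ for all $k$, by taking a Perron eigenvector on each component. As in [10], number the exposures so that $\psi_1\ge\dots\ge\psi_N$. Define
$$C_j=\{k>j:k\sim j\},\qquad F_j=\{k>j:k\not\sim j\},$$
$$b_{jk}=\frac{\psi_j}{\lambda\psi_k},\qquad c_{jk}=1+\frac14\sum_{i\sim k,\ j\le i<k}b_{ik},$$
$$q=\frac1{6\lambda},\qquad L=1+\frac D{3\lambda},\qquad \gamma=4\cdot10^4\,(L+\log N)\log N .$$

Start with $S=\emptyset$, with $p_k=q$ and $\theta_k=1$ for all $k$, and with balancing switched on. For $j=1,\dots,N$, apply the following rules. All formulas use the values of $p$ at the start of step $j$.

1. **Draw.** Add $j$ to $S$ with probability $p_j$. Let $\Delta_j=\mathbb 1\{j\in S\}-p_j$.
2. **Resolve conflicts.** For $k\in C_j$, multiply $p_k$ by $1-\Delta_j/(1-p_j)$. This factor is $0$ if $j\in S$, and $1/(1-p_j)$ otherwise.
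3. **Balance.** If balancing is on, compute
$$u_j=x_j-\sum_{k\in C_j}\frac{p_kx_k}{1-p_j},\qquad G_j=\gamma I+\sum_{k\in F_j}c_{jk}p_kx_kx_k^\top .$$
For $k\in F_j$, multiply both $p_k$ and $\theta_k$ by $1-\delta_{jk}$, where
$$\delta_{jk}=c_{jk}\,x_k^\top G_j^{-1}u_j\,\Delta_j .$$
If some $\theta_k$ now lies outside $[0.9,1.1]$, switch balancing off permanently.

Finally, set $\boldsymbol W$ equal to $z$ on $\mathcal N_i$ for each $(i,z)\in S$, and to $0$ elsewhere. Given $\psi$ and $\lambda$, this takes polynomially many arithmetic operations.

Martingale updates of inclusion probabilities come from survey sampling [5, 6], and a rule like the second is used in online edge coloring [3]. Here the weights $c_{jk}$ let one ridge loss account for both the conflicts and the balancing.

**Theorem 1.** *Under Assumptions 1 and 2, the design is well defined, $S$ is always independent, and $\Pr(v\in S)=q$ for every $v$. Hence $\widehat\tau$ is unbiased. For all potential outcomes,*
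$$\operatorname{Var}(\widehat\tau)\le\frac1{n^2}\min_\beta\Big\{10\lambda\|y-X\beta\|^2+50\lambda^2\gamma\|\beta\|^2\Big\}. \tag{3}$$
*Moreover, $\lambda^2\gamma=O\big(\lambda(D+\lambda\log n)\log n\big)=O(\lambda D\log^2n)$.*

The proof is in Appendix A.1. Taking $\beta=0$ recovers the rate of [10]. In general, the outcomes in that rate are replaced by residuals, although (1) involves no regression.

The penalty term is $o(\lambda/n)$ whenever $\|\beta\|^2=o(n/(D\log^2n))$. Suppose there are $d$ covariates with entries of order one, and a coefficient vector of bounded norm. After rescaling to meet Assumption 2, $\|\beta\|^2=O(d)$. Thus nearly $n/D$ covariates can be balanced at negligible cost.

### 4.2 Performance analysis

We now compare (3) with every design and every estimator, including biased and nonlinear ones.

**Theorem 2.** *Let $a\ge1$, $d\ge9a$ and $K\ge8$ be integers. There is an instance satisfying Assumptions 1 and 2, with*
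$$n=K(a+d),\qquad D=a+d,\qquad \sqrt{ad}\le\lambda\le\tfrac43\sqrt{ad},$$
*on which the following holds. If any design and estimator satisfy (2) with $0\le\Lambda\le Ka/8$ and $\Gamma\ge0$, then*
$$\Lambda\ge\frac\lambda4\qquad\text{and}\qquad\Lambda\Gamma\ge\frac{\lambda^2D}{16}.$$

The proof is in Appendix A.2. These instances cover the whole range $\lambda\le D\le\lambda^2$ up to constant factors, and $K$ may be arbitrarily large. So the coefficient $10\lambda$ has the best possible order, and any procedure with $\Lambda=O(\lambda)$ must have $\Gamma=\Omega(\lambda D)$. This is a worst-case statement, and particular networks may allow better guarantees.

The factor $D$ comes from hubs. To keep $\Lambda$ small, a design must sometimes observe a hub. Doing so hides about $D$ other exposures at once, and these may be the only ones that carry a given covariate.

### 4.3 Balancing a given design

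For time series, panels and spatial clusters, the experimenter may already have a design with a good constant. A simpler construction balances such a design while keeping that constant.

Let a *base design* be a function of independent fair signs $\varepsilon_j$. Suppose the event $\{v\in S\}$ has probability $\pi_v>0$ and depends only on the signs in a set $J_v$. Here $S$ may be the set of all realized exposures. Put
$$Z_v=\frac{\mathbb 1\{v\in S\}}{\pi_v},\qquad V_0(r)=\operatorname{Var}_0\Big(\sum_vr_vZ_v\Big),\qquad R=\max_j\sum_{v:\,j\in J_v}\frac1{2\pi_v},$$
where the subscript $0$ refers to the base design. Color the signs with $\chi$ colors so that those in $J_v\cup J_{v'}$ have distinct colors whenever $J_v\cap J_{v'}\ne\emptyset$.

Draw one color at a time. For a sign $j$ of the current color, evaluate
$$g_{jv}=\mathbb E_0[\varepsilon_jZ_v\mid\text{signs of earlier colors}]$$
at the signs already drawn. Then draw the current color by the Gram–Schmidt Walk design [7], with parameter $\phi\in(0,1)$ and covariates $\sum_vg_{jv}x_v$.

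**Theorem 3.** *This design has the same probabilities $\pi_v$ as the base design, and*
$$\operatorname{Var}(\widehat\tau)\le\frac1{n^2}\min_\beta\Big\{\frac{V_0(y-X\beta)}{\phi}+\frac{\chi R^2}{1-\phi}\|\beta\|^2\Big\}.$$

The proof is in Appendix A.3. We apply it to a time series with carryover $m\ge1$ and $n=T-m\ge m+1$. Let $\mathcal Y(\sigma,M)$ contain the outcomes of the form $Y_t(z\mathbf 1)=f_z(t)+e_z(t)$, where
$$|f_z(T)|+\sum_{t=m+1}^{T-1}|f_z(t+1)-f_z(t)|\le M\quad(z=0,1),\qquad\sum_{t,z}e_z(t)^2\le2n\sigma^2 .$$
Each arm thus has an unknown trend of bounded variation, plus an arbitrary remainder.

**Proposition 4.** *Let $\nu=\lfloor\log_2n\rfloor+1$. For each $\phi\in(0,1)$, there is a design that does not depend on $\sigma$ or $M$, under which $\widehat\tau$ is unbiased and*
$$\sup_{\mathcal Y(\sigma,M)}\operatorname{Var}(\widehat\tau)\le\frac{16m\sigma^2}{\phi n}+\frac{384\,m^2\nu^2M^2}{(1-\phi)n^2}.$$
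*Every design and estimator have worst-case mean squared error over $\mathcal Y(\sigma,M)$ at least*
$$\max\Big\{\frac{(m+1)\sigma^2}{2n},\ \frac{(m+1)^2M^2}{8n^2}\Big\}.$$

The proof is in Appendix A.4. Take $m=1$ and $\phi=1-1/\nu$. Outcomes in $[0,B]$ belong to $\mathcal Y(B/2,B/2)$, so the variance is at most $(4+o(1))B^2/T$. This matches the guarantee of [1].

For monotone outcomes in $[0,B]$, the same design has variance $O(B^2\log^3T/T^2)$. These include the step function on which the design of [1] has variance about $4B^2/T$.

## 5 Inference and testing

We return to the design of Section 4.1 and test $H_0:\tau=0$. The variance bound can be estimated by a ridge regression on the selected exposures, whatever the number of covariates.

**Assumption 3** (Bounded outcomes). *$|y_v|\le B$ for all $v$, for a known $B>0$.*

Define
$$\widehat\sigma^2=\frac{72\lambda^2}{n^2}\Big[\min_\beta\Big\{\sum_{v\in S}(y_v-x_v^\top\beta)^2+\gamma\|\beta\|^2\Big\}+\gamma B^2\Big].$$

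**Theorem 5.** *Under Assumptions 1–3, $\widehat\sigma^2\ge\operatorname{Var}(\widehat\tau)$ with probability at least $1-N^{-4}$. For $\alpha\in(0,1)$, the interval $\widehat\tau\pm\widehat\sigma/\sqrt\alpha$ covers $\tau$ with probability at least $1-\alpha-N^{-4}$. Furthermore,*
$$\mathbb E[\widehat\sigma^2]\le\frac1{n^2}\min_\beta\Big\{12\lambda\|y-X\beta\|^2+72\lambda^2\gamma\big(\|\beta\|^2+B^2\big)\Big\}.$$

The proof is in Appendix A.5. Rejecting $H_0$ when the interval excludes zero gives a test of level $\alpha+N^{-4}$. The interval's length depends on the residuals, and $B$ enters only through a term with the same scaling as the penalty.

## 6 Concluding remarks

Covariate balance is compatible with exact unbiasedness under any known neighborhood interference, and its worst-case cost is $\lambda D$ up to logarithms.

Several questions remain. We do not know whether the logarithms in Theorem 1 can be removed, and the numerical constant in $\gamma$ is large. We have not proved a central limit theorem, which would shorten the intervals. Finally, Theorem 3 preserves the leading constant of its base design but does not optimize it. For switchbacks, that separate problem is studied in [1, 4, 8].

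## A Proof of main results

We use two published results.

**Freedman's inequality** [12]. Consider a martingale of symmetric $s\times s$ matrices that starts at zero and has increments of norm at most $J$. Let $V$ be the norm of the sum of the conditional expectations of its squared increments. The probability that its largest eigenvalue ever reaches $t$, and that $V\le v$, is at most
$$s\exp\Big(-\frac{t^2}{2(v+Jt/3)}\Big).$$

**The Gram–Schmidt Walk bound** [7]. Given vectors $h_j$ of norm at most $R$ and $\phi\in(0,1)$, the Gram–Schmidt Walk design returns signs $\varepsilon_j$ with mean zero such that, for all $f$ and $\beta$,
$$\operatorname{Var}\Big(\sum_j\varepsilon_jf_j\Big)\le\frac1\phi\sum_j(f_j-h_j^\top\beta)^2+\frac{R^2}{1-\phi}\|\beta\|^2. \tag{4}$$
If every $h_j$ is zero, we use independent signs. This bound is used only in Appendix A.3.

### A.1 Proof of Theorem 1

Write $\mathbb E_j$ for expectation given the draws before step $j$. In an expression belonging to step $j$, the symbols $p_k$ and $\theta_k$ denote values at the start of that step. After step $k$, set $p_k=\mathbb 1\{k\in S\}$ and leave $\theta_k$ fixed.

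The choice of $\psi$ gives
$$\sum_{j:\,k\in C_j}b_{jk}\le1,\qquad\sum_{k\in C_j}\frac1{b_{jk}}\le\lambda^2. \tag{5}$$
Hence $1\le c_{jk}\le5/4$. Also $b_{jk}\ge1/\lambda$ for $j<k$, so each exposure has at most $\lambda$ earlier neighbors.

**Lemma 6.** *Throughout the procedure, $7/8\le\theta_k\le9/8$, and $0\le p_k\le1/(4\lambda)$ for every exposure not yet drawn. Moreover, $\|u_j\|\le L$, the set $S$ is independent, and each $p_k$ is a martingale.*

*Proof.* Suppose the bounds hold up to the start of step $j$. Then
$$\|u_j\|\le1+\frac43\cdot\frac D{4\lambda}=L,\qquad|\delta_{jk}|\le\frac{5L}{4\gamma}\le\frac1{80}.$$
A value $\theta_k$ changes only from within $[0.9,1.1]$, so it stays in $[7/8,9/8]$.

For $k>j$, the new $p_k$ equals $q$ times the new $\theta_k$, times at most $\lambda$ factors from rule 2. Each factor lies between $0$ and $(1-1/(4\lambda))^{-1}$. Bernoulli's inequality gives $(1-1/(4\lambda))^\lambda\ge3/4$. Thus the new $p_k$ is nonnegative and at most $q\cdot\frac98\cdot\frac43=1/(4\lambda)$, which completes the induction.

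If $j$ is selected, the probabilities of its later neighbors become zero and remain zero. Hence $S$ is independent. Finally, every change at step $j$ is $\Delta_j$ times a quantity known before that step, and $\mathbb E_j\Delta_j=0$. □

In particular, $\Pr(k\in S)=q$. For $r\in\mathbb R^N$, define
$$\omega_j(r)=|r_j|+\sum_{k\in C_j}\frac{p_k|r_k|}{1-p_j}.$$

**Lemma 7.** *On every sample path and for every $r$,*
$$p_j(1-p_j)\,\omega_j(r)^2\le\frac54\Big(p_jr_j^2+\frac14\sum_{k\in C_j}b_{jk}p_kr_k^2\Big), \tag{6}$$
$$\sum_jp_j(1-p_j)\,\omega_j(r)^2\le\frac{0.4}{\lambda}\|r\|^2. \tag{7}$$

*Proof.* Let $P=p_jr_j^2$ and $Q=\sum_{k\in C_j}b_{jk}p_kr_k^2$. By Cauchy–Schwarz, (5) and Lemma 6,
$$p_j\Big(\sum_{k\in C_j}p_k|r_k|\Big)^2\le p_jQ\sum_{k\in C_j}\frac{p_k}{b_{jk}}\le\frac Q{16}.$$
Put $s=1-p_j\in[3/4,1]$. The left side of (6) is at most
$$\Big(\sqrt{sP}+\frac{\sqrt{Q/4}}{2\sqrt s}\Big)^2\le\Big(s+\frac1{4s}\Big)\Big(P+\frac Q4\Big)\le\frac54\Big(P+\frac Q4\Big).$$
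Now sum (6) over $j$, using $p_k\le1/(4\lambda)$ and (5). The result is at most $25\|r\|^2/(64\lambda)$, which proves (7). □

Fix $y$, and let $\xi_j$ be the increment of the martingale $\sum_kp_ky_k$ at step $j$. This martingale starts at $nq\tau$ and ends at $nq\widehat\tau$. Define
$$r(\beta)=y-X\beta,\qquad\ell_j(\beta)=r_j(\beta)-\sum_{k\in C_j}\frac{p_kr_k(\beta)}{1-p_j}=\ell_j(0)-u_j^\top\beta,$$
$$\widehat\beta_j=G_j^{-1}\sum_{k\in F_j}c_{jk}p_ky_kx_k .$$
Let $I_j$ indicate that balancing is on at the start of step $j$. Rules 1 and 2 contribute $\Delta_j\ell_j(0)$ to $\xi_j$, and rule 3 contributes $-I_j\Delta_ju_j^\top\widehat\beta_j$. Therefore
$$\xi_j=\begin{cases}\Delta_j\,\ell_j(\widehat\beta_j),&I_j=1,\\ \Delta_j\,\ell_j(0),&I_j=0.\end{cases} \tag{8}$$

We charge these increments to the ridge loss of the remaining exposures,
$$\Psi_j=\min_\beta\Big\{\sum_{k\ge j}c_{jk}p_kr_k(\beta)^2+\gamma\|\beta\|^2\Big\},\qquad\Psi_{N+1}=0 .$$

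**Lemma 8.** *For every $y$ and $j$, we have $\mathbb E_j\sum_{i\ge j}I_i\xi_i^2\le1.3\,\Psi_j$.*

*Proof.* Let $\beta^\circ$ attain $\Psi_j$, and write $r=r(\beta^\circ)$. Both are known before step $j$. We have $c_{jj}=1$, and $c_{jk}-c_{j+1,k}$ equals $b_{jk}/4$ on $C_j$ and zero on $F_j$. Substituting $\beta^\circ$ into the objective for $\Psi_{j+1}$, and using that each $p_k$ is a martingale, gives
$$\Psi_j-\mathbb E_j\Psi_{j+1}\ge p_jr_j^2+\frac14\sum_{k\in C_j}b_{jk}p_kr_k^2 . \tag{9}$$
This holds whether or not balancing is on.

The vectors $\beta^\circ$ and $\widehat\beta_j$ satisfy the normal equations
$$\gamma\beta^\circ=\sum_{k\ge j}c_{jk}p_kr_kx_k,\qquad\gamma\widehat\beta_j=\sum_{k\in F_j}c_{jk}p_kr_k(\widehat\beta_j)x_k .$$
Subtracting them yields
$$G_j(\beta^\circ-\widehat\beta_j)=\sum_{k\in\{j\}\cup C_j}c_{jk}p_kr_kx_k .$$
Since $G_j\succeq\gamma I$, it follows that $\|\beta^\circ-\widehat\beta_j\|\le5\omega_j(r)/(4\gamma)$. Consequently,
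$$|\ell_j(\widehat\beta_j)|\le|\ell_j(\beta^\circ)|+L\|\beta^\circ-\widehat\beta_j\|\le\frac{81}{80}\,\omega_j(r).$$

Now $\mathbb E_j\Delta_j^2=p_j(1-p_j)$ and $\frac54(\frac{81}{80})^2<1.3$. Combining (6), (8) and (9) gives
$$I_j\,\mathbb E_j\xi_j^2\le1.3\,(\Psi_j-\mathbb E_j\Psi_{j+1}).$$
Summing over the remaining steps and taking conditional expectations proves the lemma. □

The same lemma, applied to artificial outcomes, shows that balancing is rarely switched off.

**Lemma 9.** *Balancing is switched off with probability at most $N^{-4}$.*

*Proof.* Fix $k$ and consider the outcome vector $y=Xx_k$. Taking $\beta=x_k$ shows that $\Psi_j\le\gamma$ at every step. Also $x_k-\widehat\beta_j=\gamma G_j^{-1}x_k$ and $\ell_j(\beta)=u_j^\top(x_k-\beta)$. By (8),
$$\delta_{jk}=c_{jk}\,\xi_j/\gamma\qquad\text{whenever }I_j=1\text{ and }k\in F_j .$$

At these steps $\theta_k\le1.1$, and $\theta_k$ changes by $-\theta_k\delta_{jk}$. At other steps it does not change. Thus $\theta_k$ is a martingale with increments bounded by $J=1.4L/\gamma$. Let $v_j$ be the conditional variance of its $j$th increment. Lemma 8 gives
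$$\mathbb E_j\sum_{i\ge j}v_i\le(1.1)^2\Big(\frac54\Big)^2\frac{1.3}{\gamma}\le\frac{2.5}\gamma\qquad\text{for every }j .$$

We now use the classical moment argument of Khas'minskii. Put $V=\sum_jv_j$. For each integer $s\ge1$, conditioning successively from the last index gives
$$\mathbb EV^s\le s!\,\mathbb E\sum_{j_1\le\dots\le j_s}v_{j_1}\cdots v_{j_s}\le s!\,(2.5/\gamma)^s .$$
Hence $\mathbb Ee^{\gamma V/5}\le2$. With $v=30\log N/\gamma$, we obtain $\Pr(V>v)\le2N^{-6}$.

Since $v+J/30\le30(L+\log N)/\gamma$, Freedman's inequality applied to $\pm(\theta_k-1)$ gives
$$\Pr\big(|\theta_k-1|\text{ ever exceeds }0.1,\ V\le v\big)\le2\exp\Big(-\frac{\gamma}{6000(L+\log N)}\Big)\le2N^{-6}.$$
A union bound over $k$ gives total probability at most $4N^{-5}\le N^{-4}$. □

*Proof of Theorem 1.* Only the variance bound remains. The event that balancing is switched off does not depend on $y$. By (7), (8) and Lemma 9,
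$$\mathbb E\sum_j(1-I_j)\xi_j^2\le\mathbb E\sum_j(1-I_j)\,p_j(1-p_j)\,\omega_j(y)^2\le\frac{0.4}{\lambda N^4}\|y\|^2 .$$

Fix $\beta$ and put $r=y-X\beta$. Then $\Psi_1\le\frac54q\|r\|^2+\gamma\|\beta\|^2$ and $\|y\|^2\le2\|r\|^2+2N\|\beta\|^2$. Orthogonality of martingale increments and Lemma 8 give
$$n^2\operatorname{Var}(\widehat\tau)=36\lambda^2\,\mathbb E\sum_j\xi_j^2\le9.75\lambda\|r\|^2+46.8\lambda^2\gamma\|\beta\|^2+\frac{28.8\lambda}{N^4}\big(\|r\|^2+N\|\beta\|^2\big).$$
Since $N\ge4$, this implies (3). The order of $\lambda^2\gamma$ follows from $\lambda\le D$. □

### A.2 Proof of Theorem 2

*The instance.* Form $K$ blocks, each with $a$ hubs and $d$ leaves. Every unit has its own treatment. The neighborhood of a leaf is the leaf itself, and the neighborhood of a hub is its whole block.

Within a block, the matrix recording which neighborhoods intersect is
$$\begin{pmatrix}\mathbf 1_a\mathbf 1_a^\top&\mathbf 1_a\mathbf 1_d^\top\\ \mathbf 1_d\mathbf 1_a^\top&I_d\end{pmatrix}.$$
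Its norm is $\lambda$ and its largest row sum is $D$. Thus $D=a+d\le\frac{10}9d$ and $\sqrt{ad}\le\lambda\le a+\sqrt{ad}\le\frac43\sqrt{ad}$.

Give the control exposure of each leaf in block $b$ the $b$th standard basis vector of $\mathbb R^K$ as its covariate. All other covariates are zero.

*The prior.* Fix $s\in[4,K/2]$. Take independent variables $\mu,\eta_b\sim\mathcal N(0,1)$ and $\zeta_b\sim\mathcal N(0,a^2s^2/d^2)$. In block $b$, every hub has outcome $\mu+\eta_b$ when the whole block is treated, and every leaf has outcome $\zeta_b$ under control. All other potential outcomes are zero. Then
$$n\tau=a\sum_b(\mu+\eta_b)-d\sum_b\zeta_b .$$

Suppose the assignment fully treats exactly $h$ blocks. The posterior variance of $\mu$ is $1/(h+1)$. The variables $\eta_b$ in the other $K-h$ blocks are unobserved, as are the variables $\zeta_b$ in the $h$ treated blocks. So the posterior variance of $n\tau/a$ is at least
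$$\begin{aligned}\frac{(K-h)^2}{h+1}+hs^2&=\frac{(K+1)^2}{h+1}+(h+1)(1+s^2)-2(K+1)-s^2\\&\ge2(K+1)(s-1)-s^2\ \ge\ Ks .\end{aligned}$$
The first inequality is the arithmetic–geometric mean inequality, and the second uses $4\le s\le K/2$. Every design and estimator therefore have Bayes risk at least $Ka^2s$ for estimating $n\tau$.

*The comparison.* Average (2) over the prior, once with $\beta=-\zeta$ and once with $\beta=0$. This gives
$$Ka^2s\le2\Lambda Ka+\frac{Ka^2s^2}{d^2}\min\{\Gamma,\Lambda d\}.$$
If $a\le\Lambda\le Ka/8$, we may take $s=4\Lambda/a$ and obtain
$$\Lambda\min\{\Gamma,\Lambda d\}\ge ad^2/8. \tag{10}$$
If $\Lambda<a$, then (2) also holds with $\Lambda=a$, and (10) would give $d\le8a$. That case is therefore impossible.

Finally, (10) yields $\Lambda^2\ge ad/8\ge\lambda^2/16$ and $\Lambda\Gamma\ge\frac18\cdot\frac9{16}\cdot\frac9{10}\lambda^2D\ge\lambda^2D/16$. □

### A.3 Proof of Theorem 3

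Each sign has mean zero given all earlier colors. Any collection of signs with distinct colors is therefore independent and fair. In particular, each $\pi_v$ is unchanged.

The set $J_v$ contains at most one sign of each color. Revealing the colors in turn under the base design gives
$$Z_v-1=\sum_j\varepsilon_jg_{jv}. \tag{11}$$
This is an identity between functions of the signs, so it also holds under the new design. We have $g_{jv}=0$ unless $j\in J_v$, and $|g_{jv}|\le1/(2\pi_v)$. Hence $\|\sum_vg_{jv}x_v\|\le R$.

Fix $\beta$ and put $r=y-X\beta$. By (11), the contributions of the colors to $n(\widehat\tau-\tau)$ are martingale differences. Applying (4) conditionally to each color gives
$$n^2\operatorname{Var}(\widehat\tau)\le\frac1\phi\sum_j\mathbb E\Big(\sum_vg_{jv}r_v\Big)^2+\frac{\chi R^2}{1-\phi}\|\beta\|^2 .$$

A product $g_{jv}g_{jv'}$ vanishes unless $j\in J_v\cap J_{v'}$. In that case it depends only on signs in $J_v\cup J_{v'}$, which have distinct colors. Its expectation is thus the same under both designs. Under the base design, the terms of (11) with different $j$ are orthogonal, so the sum over $j$ above equals $V_0(r)$. □

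### A.4 Proof of Proposition 4

*Upper bound.* Divide time into blocks of $m$ periods, the last possibly shorter, and assign block $b$ by one fair sign $\varepsilon_b$. Apart from the endpoints, this is the design of [4]. Let $S$ contain all realized exposures. Every neighborhood meets exactly two consecutive blocks. Thus $\pi_v=1/4$ and $R\le8m$, and coloring the blocks modulo three gives $\chi=3$.

At most $m$ units have a neighborhood meeting both $b$ and $b+1$. Let $P_b$ and $Q_b$ be the sums of $r_{(t,1)}$ and $r_{(t,0)}$ over these units. Then
$$\sum_vr_v(Z_v-1)=\sum_b(P_b-Q_b)(\varepsilon_b+\varepsilon_{b+1})+\sum_b(P_b+Q_b)\varepsilon_b\varepsilon_{b+1},$$
and so
$$V_0(r)\le4\sum_b(P_b-Q_b)^2+\sum_b(P_b+Q_b)^2\le8\sum_b(P_b^2+Q_b^2)\le8m\|r\|^2 .$$

Relabel the units as $1,\dots,n$. For each arm and each dyadic interval of length $1,2,\dots,2^{\nu-1}$, introduce a covariate equal to $\nu^{-1/2}$ on that arm and interval, and zero elsewhere. Assumption 2 holds.

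Every initial segment of units is a disjoint union of at most $\nu$ dyadic intervals. Its indicator in either arm is therefore $X\beta$ for some $\beta$ with $\|\beta\|\le\nu$. Each $f_z$ is a combination of such indicators whose coefficients have absolute sum at most $M$. Hence some $\beta$ satisfies $\|\beta\|^2\le2\nu^2M^2$ and $\|y-X\beta\|^2\le2n\sigma^2$. Theorem 3 now gives the bound.

*Lower bound.* Extending the pairing used in [1], form $K=\lfloor n/(m+1)\rfloor\ge n/(2m+2)$ disjoint groups of $m+1$ consecutive units. The neighborhoods in a group share a period, so at least one arm of each group is entirely unobserved. In the following two priors, all unspecified potential outcomes are zero.

First, give each pair of a group and an arm an independent, uniformly signed constant outcome $\pm\sigma$. The posterior variance of $\tau$ is at least $K(m+1)^2\sigma^2/n^2\ge(m+1)\sigma^2/(2n)$.

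Second, choose one such pair uniformly, and give it a uniformly signed constant outcome $\pm M/2$. With probability at least $1/2$ the pair is unobserved, and the data then reveal nothing about the sign. The Bayes risk is at least $(m+1)^2M^2/(8n^2)$.

Both priors are supported on $\mathcal Y(\sigma,M)$, which proves the claim. □

### A.5 Proof of Theorem 5

Let $\Psi^*=\min_\beta\{q\|y-X\beta\|^2+\gamma\|\beta\|^2\}$. Theorem 1 implies
$$\operatorname{Var}(\widehat\tau)\le60\lambda^2\Psi^*/n^2. \tag{12}$$
Define
$$h_v=\begin{pmatrix}y_v/B\\x_v\end{pmatrix},\qquad\Omega=q\sum_vh_vh_v^\top+\gamma I,\qquad A_v=\Omega^{-1/2}h_vh_v^\top\Omega^{-1/2}.$$
Then $0\preceq A_v\preceq(2/\gamma)I$ and $q\sum_vA_v\preceq I$. These matrices act on a common subspace of dimension at most $N$.

Rule 3 leaves each ratio $p_v/\theta_v$ unchanged. Therefore $\sum_v(p_v/\theta_v-q)A_v$ is a martingale that starts at zero and has increments
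$$\Delta_j\Big(\frac{A_j}{\theta_j}-\sum_{k\in C_j}\frac{p_kA_k}{(1-p_j)\theta_k}\Big).$$
By Lemma 6, their norms are at most $3L/\gamma$.

Fix a unit vector $e$ and put $r_v=\frac87\|A_ve\|$. The $j$th increment maps $e$ to a vector of norm at most $|\Delta_j|\,\omega_j(r)$. Also $\sum_v\|A_ve\|^2\le2/(\gamma q)=12\lambda/\gamma$. By (7), the quantity $V$ in Freedman's inequality is always at most $0.4\cdot\frac{64}{49}\cdot12/\gamma\le7/\gamma$.

Apply that inequality to the negative of the martingale, with $t=1/21$. The failure probability is at most
$$N\exp\Big(-\frac{\gamma}{882\,(7+L/21)}\Big)\le N\exp\Big(-\frac\gamma{7056L}\Big)\le N^{-4}.$$
Outside this event, $\sum_{v\in S}h_vh_v^\top/\theta_v+\gamma I\succeq\frac{20}{21}\Omega$. Since $\theta_v\ge7/8$,
$$\sum_{v\in S}h_vh_v^\top+\gamma I\succeq\frac56\,\Omega .$$

Evaluate both quadratic forms at $(B,-\beta)$ and minimize over $\beta$. This gives $\widehat\sigma^2\ge60\lambda^2\Psi^*/n^2$, which is at least $\operatorname{Var}(\widehat\tau)$ by (12). Chebyshev's inequality and a union bound give the coverage statement.

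For the bound on $\mathbb E[\widehat\sigma^2]$, substitute any fixed $\beta$ in the definition of $\widehat\sigma^2$ and use $\Pr(v\in S)=1/(6\lambda)$. □
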